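# Bayesian Networks and Second-Hand Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Spiegler's (2016) model, an agent forms beliefs by factorizing an objective distribution according to a subjective directed acyclic graph (DAG). I ask what happens when agents with different DAGs take turns factorizing each other's beliefs. Variables are finite, the original data have full support, and every agent speaks infinitely often. If all DAGs are perfect, beliefs converge to a limit that does not depend on the order of speakers. The limit is the maximal-entropy distribution that matches the data on the cliques common to all DAGs. No imperfect DAG can be admitted to this class without losing order independence. Beliefs also converge when the DAGs share a causal ordering. In general, however, honest agents can disagree forever. I construct a finite society and a periodic order of speakers such that, for an open set of data, the perceived effect of an action oscillates permanently.

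## 1 Introduction

People who reason with causal models seldom inspect raw data. A patient gets her correlations from a doctor, who got them from a textbook, whose author had a causal model too. Each of them may report sincerely, yet each passes on a fitted distribution in place of the one he received.

Spiegler (2016) describes one step of this process. An agent is identified with a DAG $R$ over the variables $x_1,\dots,x_n$. Given a distribution $p$, he believes

$$p_R(x)=\prod_{i=1}^n p(x_i\mid x_{R(i)}), \tag{1}$$

where $R(i)$ is the set of parents of $i$. Because $p_R$ is again a distribution, it can serve as another agent's data. A second agent with DAG $Q$ will believe $(p_R)_Q$, the first can respond with $((p_R)_Q)_R$, and so on. Does such a conversation end in agreement? If so, on what, and does it matter who speaks when?

*An example: The dieter and her doctor*

There are four variables: a diet $a$, health $h$, and two blood chemicals $c_1,c_2$. The dieter thinks that the diet works only through the chemicals. Her DAG has the links $a\to c_1\to h$, $a\to c_2\to h$ and $c_1\to c_2$. The doctor thinks that the chemicals are mere symptoms. His DAG has the link $a\to h$, and links from both $a$ and $h$ into each chemical.

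When the dieter speaks, she replaces the correlation between $a$ and $h$ with the one that the chemicals imply. The doctor accepts her number and uses it to revise the correlation between the chemicals. This changes the dieter's calculation, and they start again.

I show that for any full-support data the two converge, to the same belief whoever begins. This belief matches the data on the four pairs that both regard as linked, and otherwise maximizes entropy. The four links form the cycle $a-c_1-h-c_2-a$. The resulting mapping from data to beliefs is not that of any single DAG.

The paper's contributions are as follows.

*Consensus*

The two DAGs in the example are *perfect*: any two parents of a node are linked. Proposition 4 shows that the example's conclusion holds for every society of perfect DAGs and every order of speakers. The difficulty is that such a society can have many spurious points of agreement, at which some states have probability zero. One must show that the conversation stays away from all of them. Proposition 1 shows that order independence cannot be extended to any larger class of DAGs. Proposition 5 shows that imperfect DAGs still produce agreement if they share a causal ordering.

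*Perpetual disagreement*

Since (1) only imposes independence, one might expect repeated factorization to wear correlations down until nothing is left to dispute. Proposition 2 shows that this is false. Some agents can regenerate exactly the correlations that others destroy, and they can do so for an open set of full-support data. In suitably constructed environments, the belief about one variable cycles arbitrarily close to any prescribed finite list of distributions (Proposition 3). By the convergence results, this requires both an imperfect DAG and the absence of a common causal ordering.

*Related work*

For a single perfect DAG, $p_R$ is known to be a maximal-entropy extension of clique marginals (see Spiegler (2016, 2017)). The closest precedent for Proposition 4 is the second fitting algorithm of Speed and Kiiveri (1986), which in the present terms is a conversation among certain perfect DAGs over *Gaussian* variables. There, rising entropy by itself keeps the covariance matrix away from singularity. With finite variables it offers no such protection. I know of no earlier finite-state version of that result, nor of an earlier analysis of conversations among imperfect DAGs. Section 5 discusses other connections and the sources of the techniques.

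## 2 The Modeling Framework

### 2.1 Beliefs

Let $N=\{1,\dots,n\}$ and $X=X_1\times\cdots\times X_n$, where $2\le|X_i|<\infty$. All distributions have full support unless stated otherwise. Formula (1) preserves this property, because each of its factors is at least $p(x)$:

$$p_R(x)\ge p(x)^n. \tag{2}$$

A distribution $p$ is *consistent* with $R$ if $p_R=p$. A product distribution is consistent with every DAG.

The *skeleton* of $R$ is the undirected graph obtained by ignoring directions. A *clique* is a set of pairwise linked nodes. The DAG is *perfect* if $R(i)$ is a clique for every $i$. I write $H$ for entropy and $D(p\|q)=\sum_x p(x)\log(p(x)/q(x))$.

### 2.2 Conversations

A *society* $\mathcal R$ is a nonempty set of DAGs over $N$. An *order of speakers* is a sequence $R_1,R_2,\dots$ of its members in which every member appears infinitely often. There is no bound on the time between a member's turns.

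**Definition 1 (Conversation)** *Given data $p$ and an order of speakers, the **conversation** is the sequence $p^0=p$, $p^t=(p^{t-1})_{R_t}$. It **reaches consensus** if it converges to a full-support distribution.*

By continuity, a consensus is consistent with every DAG in the society.

Spiegler pictures his agent as putting $n$ questions to a database, one for each factor in (1). Here the agent puts the same questions to the previous speaker. He receives truthful answers and mistakes them for empirical frequencies.

## 3 Illustrations

### 3.1 The Power of the First Speaker

The first illustration pairs an imperfect DAG with a skeptic, whose DAG is empty and therefore perfect. It uses the known fact that imperfect DAGs can distort marginals (Spiegler (2020)).

**Proposition 1** *Let $R$ be imperfect and let $Q$ be empty. There are data for which the consensus of the society $\{R,Q\}$ depends on who speaks first.*

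**Proof.** Choose $i\to k\leftarrow j$ in $R$ with $i,j$ unlinked. Let all other variables be independent of these three and of one another. Let $p(x_i^*,x_j^*)\ne p(x_i^*)p(x_j^*)$ for some pair of values. Let a value $x_k^*$ have conditional probability $2/3$ at this pair and $1/3$ at all other pairs. Then

$$p(x_k^*)=\frac{1+p(x_i^*,x_j^*)}{3}\ne\frac{1+p(x_i^*)p(x_j^*)}{3}=p_R(x_k^*).$$

The conversation stops at a product distribution as soon as $Q$ speaks. Its marginal over $x_k$ is that of $p$ if $Q$ begins, and that of $p_R$ if $R$ begins. ∎

The remaining proofs are in the appendices.

### 3.2 A Dispute That Never Ends

Consider a larger version of the dieting problem. The diet $a$, health $h$ and $L$ chemicals $c_1,\dots,c_L$ take values in $\{-1,1\}$. Two background variables $y,z$ take values in $\{1,\dots,10\}$. The *perceived effect* of the diet under a belief $p$ is

$$e(p)=p(h=1\mid a=1)-p(h=1\mid a=-1).$$

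The society has $3L+2$ members. In all their DAGs, $a$ and $y$ have no parents. The other nodes' parents are given below, for $i=1,\dots,L$.

| DAG | Parents of $z$ | Parents of $h$ | Parents of $c_i$ | Parents of $c_j$, $j\ne i$ |
|---|---|---|---|---|
| $R^0$ | none | $a,y,z$ | $h$ | $h$ |
| $R^1_i$ | $a,y,h$ | $c_i$ | $a$ | $h$ |
| $R^2_i$ | none | $a,y,z$ | $a,h$ | $h$ |
| $R^3_i$ | none | $a,y,z$ | $a$ | $h$ |
| $R^4$ | none | $c_1,\dots,c_L$ | $a,y,z$ | $a,y,z$ |

In *stage $i$*, the speakers are $R^0,R^1_i,R^2_i,R^3_i,R^0,R^4$, in this order. Stages $1,\dots,L$ are repeated cyclically.

**Proposition 2** *For every sufficiently large $L$, there is a nonempty open set of full-support data for which this conversation satisfies the following. Whenever some $R^1_i$ speaks, the perceived effect is below $0.3$. Whenever some $R^2_i$ speaks, it is above $0.75$. In particular, beliefs do not converge.*

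Thus, if good health is worth $1$ and dieting costs $1/2$, some agents recommend the diet and others reject it, however long they talk.

In the relevant data, health almost always agrees with the diet when $y\ne z$ and opposes it when $y=z$. Each chemical is a noisy signal of health. Three forces are at work.

First, $R^1_i$ insists that chemical $i$ mediates the entire effect of the diet. This lowers the perceived effect. It also makes him treat $a$ and $h$ as two independent signals about the chemical.

Second, $R^2_i$ insists that $y$ and $z$ are independent. They must then differ about nine times in ten, which restores the perceived effect. But he retains his predecessor's double counting of signals, so the chemical emerges more informative than before. The next two speakers dilute it again, and its informativeness stays near an interior level.

Third, these revisions could gradually erode the tight relation between $h$ and $(a,y,z)$. The agent $R^4$ repairs it. He treats the chemicals as $L$ conditionally independent pieces of evidence, which lets him predict health almost without error. The chemicals maintain the relation, and the relation in turn maintains the chemicals.

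Once a conversation can keep moving, it can be made to carry almost any sequence of opinions.

**Proposition 3** *Let $\pi_1,\dots,\pi_m$ be full-support distributions on a finite set $Y$, and let $\varepsilon>0$. There exist a finite state space with one variable ranging over $Y$, full-support data, a society and a periodic order of speakers with the following property. In every period, the belief about that variable comes within total variation distance $\varepsilon$ of $\pi_1,\dots,\pi_m$ in turn.*

## 4 General Analysis

### 4.1 Perfect DAGs

Let the *common graph* $G$ of a society be the intersection of its members' skeletons. Let $p^G$ be the distribution that maximizes entropy among those whose marginals agree with $p$ on every clique of $G$.

**Proposition 4** *Suppose that every DAG in the society is perfect. For all full-support data $p$ and every order of speakers, the conversation reaches the consensus $p^G$.*

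The agents may disagree about the direction of every link. Only the existence of links matters, and each agent has a veto over each link. Together with Proposition 1, the result characterizes perfection: *a DAG can be added to every society of perfect DAGs, while guaranteeing an order-independent consensus, if and only if it is perfect.*

Full support cannot be dropped. Take the society consisting of $2\leftarrow1\to3$ and $1\leftarrow2\to3$. If $x_1=x_2=x_3$ with certainty, both agents accept the data as they are. After an arbitrarily small full-support perturbation, they instead come to believe that $x_3$ is independent of $(x_1,x_2)$. The main step in the proof is to show that unperturbed points of this kind cannot attract a conversation.

**Lemma 1** *In a society of perfect DAGs, for all full-support data there is $\gamma>0$ such that $p^t(x)\ge\gamma$ for every $x$, every $t$ and every order of speakers.*

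The next result describes which beliefs survive, and whether the society can be replaced with a representative agent.

**Corollary 1** *Consider societies of perfect DAGs.*

*(i) The consensus marginal over $x_S$ is correct for all data if and only if $S$ is a clique in every member's DAG.*

*(ii) Every undirected graph is the common graph of some such society.*

*(iii) There is a DAG $R$ with $p^G=p_R$ for all $p$ if and only if $G$ is the skeleton of a perfect DAG.*

A cycle of four links without a chord has no perfect orientation. Hence the dieter and her doctor have no representative agent.

### 4.2 A Common Causal Ordering

Now allow imperfect DAGs, but rule out disputes about the direction of causation. Say that the society has a *common causal ordering* if the variables can be numbered so that $R(i)\subseteq\{1,\dots,i-1\}$ for every member $R$ and every $i$. This covers agents who each omit different links from one true DAG.

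**Proposition 5** *Suppose that the society has a common causal ordering. For all full-support data and every order of speakers, the conversation reaches consensus. The consensus is consistent with the DAG whose links are those shared by all members.*

The society in Proposition 1 has a common causal ordering, so this consensus can depend on the order of speakers.

## 5 Variations and Relation to Other Concepts

*Gaussian variables*

Outside the finite framework, three variables suffice for perpetual disagreement. Let them be jointly normal, and let agent $k$ regard $x_k$ as the common effect of two independent causes. The agents speak cyclically.

Let $A$ and $B$ be the variances that the two causes contribute to the current speaker's effect variable, divided by the residual variance. Here $A$ refers to the cause that the next speaker regards as the effect. Regressing that variable on the other two gives

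$$(A,B)\mapsto\left(\frac{AB}{1+A},\ A+\frac{AB}{1+A}\right).$$

At the fixed point $(1,2)$, the squared correlations $0,\frac14,\frac12$ rotate among the three pairs forever.

*Agreement and opinion pooling*

Geanakoplos and Polemarchakis (1982) show that Bayesians with a common prior and finite information partitions reach agreement by exchanging posteriors. The present agents have no private information and differ only in their models. Under a common causal ordering, their conversation reduces to repeated averaging as in DeGroot (1974). The proof of Proposition 5 uses a standard argument for time-varying weights (cf. Lorenz (2005)). Pennock and Wellman (1999) study the graphical structure of beliefs aggregated by a pooling rule. Chambers, Masatlioglu and Raymond (2023) study iterates of a single power-weighted distortion.

*Techniques*

The entropy identity behind Proposition 4 is standard in the theory of information projections (Csiszár (1975)). Lemma 1 is a persistence statement, of the kind studied for chemical reaction networks. I take from that literature the idea of sorting coordinates by order of magnitude and trapping the dynamics behind suitably sloped hyperplanes (Anderson (2011), Craciun (2015)). I claim no originality for this device, and Appendix B proves the version needed here in full.

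In Proposition 2, the sharpening of a chemical is essentially a step of the EM algorithm (Dempster, Laird and Rubin (1977)). The repair by $R^4$ adapts von Neumann's (1956) error correction by majority. That a single misspecified model can inflate a correlation is the theme of Eliaz, Spiegler and Weiss (2021). Proposition 2 shows that several such models can sustain one another's distortions indefinitely.

## 6 Concluding Remarks

Perfection is usually valued because it limits the errors of an individual. It also guarantees that a group has a well-defined belief, which no choice of agenda can influence. Without it, a fixed body of evidence can support a permanent controversy among sincere people.

Two questions remain open. The conditions in Section 4 are sufficient for consensus, but I do not characterize all societies that always reach it. And the society in Proposition 2 is large. I do not know whether two agents can disagree forever about finite, full-support data.

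## Appendix A: Proofs

**Proposition 2**

Put $\theta=4/5$. Let $s(y,z)=1$ if $y\ne z$ and $s(y,z)=-1$ otherwise, and let $\hat h=a\,s(y,z)$. If $y$ is uniform and independent of $z$, then $Es=\theta$, whatever the distribution of $z$. The marginals of $a$ and $y$ never change, because these nodes have no parents.

Call a belief consistent with $R^0$ a *base belief*. Its *error* is $\max_{a,y,z}p(h\ne\hat h\mid a,y,z)$. Define $\xi_j=(b_j,\rho_j)$ by $E(c_j\mid h)=b_j+\rho_jh$.

*Step 1: An ideal calculation.* Consider a base belief with uniform $a$ and $y$, zero error, and $p(z)\ge0.01$ for all $z$. This belief lacks full support, but all conditioning events below have positive probability. Write $c=c_i$ and $\xi_i=(b,\rho)$, where $|b|+|\rho|<1$ and $\rho>0$. Put $r=\theta\rho^2/(1-b^2)$.

Initially $a$ and $h$ are uniform with correlation $\theta$, so $E(c\mid a)=b+\theta\rho a$. After $R^1_i$ speaks, the distribution of $(a,c,h)$ is

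$$\frac{p(a,c)p(c,h)}{p(c)}=\frac18\Big[1+r\,ah+c\big(b(1-r\,ah)+\rho h+\theta\rho a\big)\Big]. \tag{3}$$

The perceived effect is therefore $r$. The relation $h=\hat h$ still holds, since $z$ is drawn from its former distribution given $(a,y,h)$. Moreover, $y$ is uniform and independent of $(a,h)$, and $z=y$ whenever $ah=-1$. So each value of $z$ now has probability at least $(1-r)/20$.

Next, $R^2_i$ makes $a,y,z$ independent and retains $h=\hat h$. Thus $ah$ is again independent of $a$, with mean $\theta$, and the perceived effect is $\theta$. He also retains the conditional mean implied by (3):

$$E(c\mid a,h)=\frac{b(1-r\,ah)+\rho h+\theta\rho a}{1+r\,ah}.$$

Averaging over $ah$ gives

$$E(c\mid a)=b\,\frac{1-2\theta r+r^2}{1-r^2}+a\rho\,\frac{2\theta-(1+\theta^2)r}{1-r^2}.$$

Then $R^3_i$ makes $c$ depend on $a$ alone. Finally, $R^0$ makes it depend on $h$ alone, which multiplies the slope by $\theta$ because $E(a\mid h)=\theta h$.

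These four speakers thus return a base belief with zero error. They leave $\xi_j$ unchanged for $j\ne i$, and replace $\xi_i$ with

$$\Phi(b,\rho)=\left(b\,\frac{1-1.6r+r^2}{1-r^2},\ \ \rho\,\frac{1.28-1.312r}{1-r^2}\right).$$

Let $r^*\approx0.268$ be the smaller root of $r^2-1.312r+0.28=0$, and let $\rho^*=\sqrt{r^*/\theta}\approx0.579$. Then $\xi^*=(0,\rho^*)$ is a fixed point of $\Phi$. The Jacobian at $\xi^*$ is diagonal, with entries

$$\frac{1-1.6r^*+r^{*2}}{1-r^{*2}}\approx0.693,\qquad 1+\frac{2r^*(2r^*-1.312)}{1-r^{*2}}\approx0.552.$$

Fix $\eta\in(0,0.01)$ so small that on the square $K=\{\xi:\|\xi-\xi^*\|_\infty\le\eta\}$ we have $r<0.29$ and

$$\|\Phi(\xi)-\xi^*\|_\infty\le\tfrac34\|\xi-\xi^*\|_\infty .$$

*Step 2: Small errors.* Put $\delta=L^{-2}$. Constants in $O(\cdot)$ below are independent of $L$. Call a base belief *regular* if:

- the marginals of $a$ and $y$ are within $\delta$ of uniform;
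- $p(z)\ge0.01$ for all $z$;
- the error is at most $\delta$;
- $\xi_j\in K$ for all $j$.

Start from a regular belief and let $R^1_i,R^2_i,R^3_i,R^0$ speak. The other chemicals remain independent signals of $h$, with unchanged $\xi_j$. The marginal over $(a,y,z,h,c_i)$ evolves by rational maps that do not involve $L$. It starts within $O(\delta)$ of the compact set of ideal marginals from Step 1 with $\xi_i\in K$. On that set, all denominators encountered are bounded away from zero. Hence the conclusions of Step 1 hold up to $O(\delta)$.

For large $L$, the perceived effect is therefore below $0.3$ after $R^1_i$ and above $0.75$ after $R^2_i$. The resulting base belief $q$ has error $O(\delta)$ and satisfies $q(z)\ge0.01$. Its parameter for chemical $i$ is $\Phi(\xi_i)+O(\delta)$, which lies in $K$.

*Step 3: Repair.* Let $R^4$ factorize $q$, producing $q'$. In this step, $(b_j,\rho_j)$ are the parameters of $q$. The distribution of $(a,y,z)$ is unchanged. Conditional on it, the chemicals are independent under $q'$, with means $b_j+\rho_j\hat h+O(\delta)$. Health is drawn from $q(h\mid c_1,\dots,c_L)$, whose log odds are

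$$\Lambda=\log\frac{q(h=1)}{q(h=-1)}+\sum_j\lambda_j(c_j),\qquad \lambda_j(c_j)=\log\frac{q(c_j\mid h=1)}{q(c_j\mid h=-1)}.$$

The first term and the functions $\lambda_j$ are uniformly bounded. Given $(a,y,z)$, the mean of $\hat h\lambda_j(c_j)$ under $q'$ is

$$D\big(q(c_j\mid h=\hat h)\,\big\|\,q(c_j\mid h=-\hat h)\big)+O(\delta).$$

Since $\rho_j$ is bounded away from zero on $K$, this exceeds a constant $\kappa>0$ for large $L$. By Hoeffding's inequality, the conditional probability that $\hat h\Lambda<\kappa L/2$ is exponentially small in $L$. Outside this event, $h\ne\hat h$ has probability at most $e^{-\kappa L/2}$. For large $L$, it follows that $q'(h\ne\hat h\mid a,y,z)\le\delta$ for all $(a,y,z)$.

The next speaker is $R^0$, who opens the next stage. He retains this error bound and the marginals of $a,y,z$. Under $q'$, we have $E(c_j\mid\hat h)=b_j+\rho_j\hat h+O(\delta)$. Also, $h=\hat h$ with probability at least $1-\delta$, and $\hat h$ is nearly uniform. Thus he changes each $\xi_j$ by $O(\delta)$.

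*Step 4: Induction.* Consider full-support data whose $R^0$-factorization satisfies the first three regularity conditions strictly, and has $\|\xi_j-\xi^*\|_\infty<3\eta/4$ for all $j$. These data form a nonempty open set.

As long as each stage opens with a regular belief, Steps 2 and 3 preserve the first three conditions. They also show that each $\xi_j$ moves by $O(\delta)$ per stage, except once every $L$ stages, when it is returned to within $3\eta/4+O(\delta)$ of $\xi^*$. Therefore

$$\|\xi_j-\xi^*\|_\infty\le\tfrac34\eta+O(L\delta)\le\eta$$

for large $L$. By induction, every stage opens with a regular belief, and Step 2 applies forever. ∎

**Proposition 3**

Use the preceding conversation with $L\ge m$. Immediately after $R^3_i$ speaks, Steps 1 and 2 give, for large $L$,

$$E(ac_i)\ge\frac{\rho^*-\eta}{\theta}-O(\delta)>0.65,\qquad E(ac_j)\le\theta(\rho^*+\eta)+O(\delta)<0.55\quad(j\ne i).$$

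Replace the data with $k$ independent copies, regarding the $k$ copies of each variable as a single variable. Formula (1) commutes with this operation. Let $\iota$ be the first index $j$ that maximizes the average of $ac_j$ across copies. By Chebyshev's inequality, for large $k$, every belief announced by $R^3_i$ assigns probability at least $1-\varepsilon$ to $\iota=i$.

Add a variable with values in $Y$, whose conditional distribution is $\pi_{\min(\iota,m)}$. In every DAG, make all other variables its parents. Its conditional distribution never changes, and it has no influence on beliefs about the other variables. For $i\le m$, its marginal after $R^3_i$ speaks is within $\varepsilon$ of $\pi_i$. ∎

**Preliminaries on perfect DAGs**

For a graph $F$, let $W_F\subseteq\mathbb R^X$ be the span of all functions that depend only on $x_C$ for some clique $C$ of $F$. For a perfect DAG $R$, each family $\{i\}\cup R(i)$ is a clique, so $\log p_R\in W_R$.

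Moreover, $p_R$ agrees with $p$ on every clique. To see this, use induction along an ordering compatible with $R$. Every clique is contained in the family of its last node $i$. The set $R(i)$ is a clique of earlier nodes, so its marginal is correct by induction, and $p_R(x_i\mid x_{R(i)})=p(x_i\mid x_{R(i)})$. Thus

$$\log p_R\in W_R,\qquad p_R-p\perp W_R. \tag{4}$$

If $q$ is a distribution with $\log q\in W_R$, then (4) gives

$$D(p\|q)=D(p\|p_R)+D(p_R\|q). \tag{5}$$

Taking $q=p$ shows that $p$ is consistent with $R$ if and only if $\log p\in W_R$. Taking $q$ uniform gives

$$H(p_R)-H(p)=D(p\|p_R). \tag{6}$$

**Lemma 1**

Apply Lemma 2 of Appendix B with $J=X$ and $\alpha=0$. All distances are in the sup norm. Choose the positive function $\tau$ so that:

- $2\tau(r)\le1/n$;
- $2\tau(r)\le\|r\|$ whenever $r\ne0$;
- $2\tau(r)$ is less than the distance from $r$ to each $W_R$, $R\in\mathcal R$, that does not contain $r$.

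This is possible because there are finitely many subspaces $W_R$.

Write $p^t(x)=\varepsilon^{w^t(x)}$. The cost of an item $(r,c)$ at $w^t$ is then $r\cdot p^t+c(\varepsilon)$. For all small $\varepsilon$, the following two statements hold.

(a) At every $w\in[0,1]^X$, every cheapest item satisfies $\|w-r\|<2\tau(r)$. Otherwise, finiteness of the menu and compactness of the cube would produce a selected item that violates Lemma 2.

(b) We have $w^0\in[0,1]^X$, and every cheapest item at $w^0$ has $r=0$. Indeed, $w^0\to0$ as $\varepsilon\to0$, and an item selected at $0$ has $\|r\|<\tau(r)$.

Fix such an $\varepsilon$. Let $(0,c^*)$ be a cheapest item at $w^0$. I show by induction that $w^t\in[0,1]^X$ and that $(0,c^*)$ is cheapest at $w^t$.

Suppose this holds at $t$. By (a), $\|w^t\|<1/n$. By (2), $w^{t+1}\in[0,1]^X$. Let $R$ be the next speaker, and let $(r,c)$ be cheapest at $w^{t+1}$. By (4), $w^{t+1}\in W_R$. Hence (a) and the choice of $\tau$ imply $r\in W_R$. Using (4) again,

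$$r\cdot p^{t+1}+c(\varepsilon)=r\cdot p^t+c(\varepsilon)\ge c^*(\varepsilon).$$

So $(0,c^*)$ is also cheapest at $w^{t+1}$, completing the induction. It follows that $p^t(x)\ge\varepsilon^{1/n}$ for all $t$ and $x$. The choice of $\varepsilon$ did not involve the order of speakers. ∎

**Proposition 4**

Let $q$ be a limit point of the conversation. By Lemma 1, it has full support. Let $\mathcal S$ be the set of members with which $q$ is consistent.

Suppose $\mathcal S\ne\mathcal R$. By continuity, there is $\beta>0$ such that $D(p'\|q)<\beta$ implies $D(p'\|p'_R)>\beta$ for every $R\in\mathcal R\setminus\mathcal S$. There are infinitely many dates at which $D(p^t\|q)<\beta$. By (5), this inequality persists while members of $\mathcal S$ speak. By (6), the first subsequent speaker outside $\mathcal S$ raises entropy by more than $\beta$. Thus entropy rises by more than $\beta$ infinitely often. But it is bounded and never falls, a contradiction.

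Hence $\mathcal S=\mathcal R$. By (5), $D(p^t\|q)$ is nonincreasing. It tends to zero along a subsequence, so $p^t\to q$.

To identify $q$, fix a reference value of each variable. Consider the functions $\prod_{i\in S}\mathbf 1\{x_i=v_i\}$, where $S\subseteq N$ and no $v_i$ is a reference value. They form a basis of $\mathbb R^X$, and $W_F$ is spanned by those for which $S$ is a clique of $F$. Therefore $\bigcap_{R\in\mathcal R}W_R=W_G$, and $\log q\in W_G$.

Every speaker preserves the marginals on cliques of $G$, so $q$ agrees with $p$ on them. For any distribution $p'$ with these marginals, with or without full support, $p'-q\perp\log q$. Thus $H(q)-H(p')=D(p'\|q)$, which is positive unless $p'=q$. Hence $q=p^G$. ∎

**Corollary 1**

Consider data in which $x_i$ and $x_j$ are dependent, while all other variables are independent of this pair and of one another. If $i,j$ are linked in $G$, then $p^G=p$. Otherwise $p^G$ is the product of the marginals. The same dichotomy holds for $p_R$ and the skeleton of any DAG $R$.

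(i) Marginals on cliques of $G$ are correct by definition. If $S$ contains an unlinked pair, the data just described give an incorrect marginal.

(ii) For each pair $i,j$ unlinked in $G$, take a fully connected DAG in which they come last, and delete the link between them. These DAGs are perfect. Together with a fully connected DAG, they have common graph $G$.

(iii) If $p^G=p_R$ for all $p$, the dichotomy shows that $R$ has skeleton $G$. Since $p^G$ preserves every one-variable marginal, the proof of Proposition 1 shows that $R$ is perfect. For the converse, apply Proposition 4 to the society $\{R\}$. ∎

**Proposition 5**

Fix $i$ and a value $x_i$. For $v=(x_1,\dots,x_{i-1})$, let $k^t(v)=p^t(x_i\mid v)$. If $R$ speaks at date $t+1$, then

$$k^{t+1}(v)=\sum_{v':\,v'_{R(i)}=v_{R(i)}}p^t(v'\mid v_{R(i)})\,k^t(v'). \tag{7}$$

So the minimum of $k^t$ never falls. As this holds for every $i$ and $x_i$, the chain rule gives $p^t(x)\ge\gamma$ for some $\gamma\in(0,1)$. Every weight in (7) is then at least $\gamma$.

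Let $P=\bigcap_{R\in\mathcal R}R(i)$, and let $V$ be the set of all $v$ with a given value of $v_P$. Equation (7) averages within $V$. Thus the minimum $m^t$ of $k^t$ on $V$ is nondecreasing, and the maximum $M^t$ is nonincreasing.

Fix a date $t_0$, and let $S$ consist of one maximizer of $k^{t_0}$ on $V$. At each later date, enlarge $S$ to the union of the speaker's averaging classes that meet it. Consider the minimum of $k^t-m^{t_0}$ on $S$. When $S$ does not grow, this minimum does not fall. When $S$ grows, it retains at least a fraction $\gamma$ of its value.

The set $S$ grows fewer than $|V|$ times. It eventually equals $V$, because every coordinate outside $P$ is averaged over infinitely often. At that date,

$$m^t\ge m^{t_0}+\gamma^{|V|}(M^{t_0}-m^{t_0}).$$

Since $t_0$ was arbitrary, $M^t-m^t\to0$. Each $k^t$ therefore converges to a positive function of $v_P$ alone, and the chain rule completes the proof. ∎

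## Appendix B: Menus of Affine Costs

This appendix constructs finitely many affine functions of a positive vector. The slope of the lowest one approximates the orders of magnitude of the vector's coordinates, to a precision that may depend arbitrarily on that slope.

Let $J$ be a nonempty finite set and let $\alpha\in[0,1]$. An *item* is a pair $(r,c)$, where $r\in[\alpha,1]^J$ and the *offset* $c$ is a real function satisfying $c(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$. Its *cost* at $w\in\mathbb R^J$ is

$$\sum_{j\in J}r_j\varepsilon^{w_j}+c(\varepsilon).$$

A *menu* is a nonempty finite collection of items. An item is *selected at* $w\in[\alpha,1]^J$ if it is a cheapest item in the menu along some sequence $(\varepsilon,w')\to(0,w)$, with $w'\in\mathbb R^J$.

**Lemma 2** *For every function $\tau:[\alpha,1]^J\to(0,\infty)$, there is a menu such that any item $(r,c)$ selected at any $w\in[\alpha,1]^J$ satisfies $\|w-r\|_\infty<\tau(r)$.*

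**Proof.** Use induction on $d=|J|$. Asymptotic statements refer to the sequence along which an item is selected.

*Step 1: A menu for each level.* For $t\in[\alpha,1]$, construct a menu $M_t$ as follows. It contains the *flat* item $((t,\dots,t),0)$, to which I assign the set $I=J$ and rank $d$. If $d=1$ or $t=1$, it contains nothing else.

Otherwise, proceed through $k=d-1,\dots,1$. Choose $\delta_k\in(0,1-t]$ smaller than $\tau(r)$ for every item of rank $k+1$, and smaller than $\delta_{k+1}$ if that is defined. Put

$$B_k=\varepsilon^{t+\delta_k}\log(1/\varepsilon).$$

For each $I\subset J$ with $|I|=k$, apply the induction hypothesis to the cube $[t+\delta_k,1]^{J\setminus I}$ and the function $s\mapsto\tau(t_I,s)$. Here $t_I$ is the vector equal to $t$ on $I$. For each resulting item $(s,c)$, add to $M_t$ the item $((t_I,s),c-B_k)$, with set $I$ and rank $k$. Note that $c=o(B_k)$.

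Finally, choose $\eta(t)>0$ smaller than every $\delta_k$ and than $\tau(r)$ for every item of $M_t$. All offsets in $M_t$ are then $o(\varepsilon^{t+\eta(t)})$.

*Step 2: If an item is selected from $M_t$ at $w$, and $|\min_jw_j-t|<\eta(t)$, then $\|w-r\|_\infty<\tau(r)$.*

This is immediate if $d=1$ or $t=1$. Otherwise, let the item have set $I$ and rank $k$. If $k<d$, its cost exceeds that of the flat item by

$$\sum_{j\notin I}(r_j-t)\varepsilon^{w'_j}-B_k(1+o(1)). \tag{8}$$

This must be nonpositive. Since $r_j-t\ge\delta_k$, we get $w_j\ge t+\delta_k$ for all $j\notin I$. The item is also cheapest among those with the same set $I$. The induction hypothesis therefore gives $|w_j-r_j|<\tau(r)$ for $j\notin I$.

Now take $i\in I$. We have $w_i>t-\eta(t)$. If $k=1$, then $w_i$ is the smallest coordinate, since all others are at least $t+\delta_1$. So $w_i<t+\eta(t)$.

If $k\ge2$, suppose $w_i>t+\delta_{k-1}$. Then every coordinate outside $I\setminus\{i\}$ exceeds $t+\delta_{k-1}$. By (8), an item with set $I\setminus\{i\}$ has excess cost $-B_{k-1}(1+o(1))$. The selected item's excess cost is zero if $k=d$, and at least $-B_k(1+o(1))$ otherwise. Since $B_k=o(B_{k-1})$, this is a contradiction. Hence $w_i\le t+\delta_{k-1}<t+\tau(r)$, which proves the claim.

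*Step 3: Joining the levels.* By Cousin's lemma on tagged partitions, there are points $\alpha=b_0\le\dots\le b_m=1$ and $t_1<\dots<t_m$ such that

$$t_l\in[b_{l-1},b_l]\subset(t_l-\eta(t_l),\,t_l+\eta(t_l)).$$

(Adjacent intervals with equal tags are merged.) Add

$$C_l=-\sum_{k<l}(t_{k+1}-t_k)\varepsilon^{b_k}$$

to every offset in $M_{t_l}$, and take the union of these $m$ menus. All offsets are $O(\varepsilon^\alpha)$.

Let $\sigma=\sum_j\varepsilon^{w'_j}$. The flat item of level $l$ costs $f_l=t_l\sigma+C_l$, so

$$f_{l+1}-f_l=(t_{l+1}-t_l)(\sigma-\varepsilon^{b_l}).$$

Every item of level $l$ costs at least $f_l-o(\varepsilon^{b_l})$, because its slopes are at least $t_l$ and $b_l<t_l+\eta(t_l)$.

Suppose an item of level $l$ is selected at $w$. If $\min_jw_j>b_l$, then $l<m$ and $\sigma=o(\varepsilon^{b_l})$, so the flat item of level $l+1$ is eventually cheaper. If $\min_jw_j<b_{l-1}$, then $l>1$ and both $\varepsilon^{b_{l-1}}$ and $\varepsilon^{b_l}$ are $o(\sigma)$, so the flat item of level $l-1$ is eventually cheaper. Hence $\min_jw_j\in[b_{l-1},b_l]$. The item is also selected from $M_{t_l}$, and Step 2 applies. ∎
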